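\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Private Multiple Linear Computation: Minimum Upload at Asymptotically Optimal Download}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private multiple linear computation (PMLC), a user obtains $P$ linear combinations of $M$ files of length $L$ from $N$ replicated servers, of which $T\geq1$ may collude and $S$ may be unresponsive. For parameters $K+R\leq N-S-T$ and a field with at least $N+K+T$ elements, the scheme of Zhu, Li, Tang, and Deng downloads $(N-S)PL/K$ symbols and uploads at best $(N-R)\mu\nu M$ symbols, where $\mu/\nu$ is $P/K$ in lowest terms. Under the same assumptions, we give an explicit scheme that replaces $\mu\nu$ by $\lceil(\mu^2+\nu^2-1)/(\mu\nu)\rceil$. It keeps the download cost and decoding complexity, and it lowers the upload cost and the query and server complexities whenever $\mu,\nu\geq2$. We then determine the least upload compatible with asymptotically optimal download, which corresponds to $K=N-S-T$. Over $\F_{p^e}$ with characteristic $p\geq N+K+T$, as $M\to\infty$, it is $N\lceil(e(\mu^2-1)+\nu^2)/(e\mu\nu)\rceil M+o(M)$. The lower bound holds for nonlinear schemes, any file length, and any fixed finite field.
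\end{abstract}

\section{Introduction}

Private linear computation (PLC) lets a user compute on files held by remote servers without disclosing which linear function is being computed. It was introduced in \cite{SJ19,MM18} as a generalization of private information retrieval (PIR). Its download cost has since been studied for coded storage \cite{OLRK} and for several simultaneous combinations \cite{Gholami}, the latter being private multiple linear computation (PMLC). When the coefficients are arbitrary, the queries grow with the number of files, so the upload cost matters as well.

Zhu, Li, Tang, and Deng \cite{ZLTD} studied PMLC with colluding and unresponsive servers and accounted for upload, download, and computation together. Their scheme packs $K$ secrets into each Lagrange polynomial. If $K$ divides the number $P$ of combinations, the rows of the coefficient matrix can be split into $K$ groups, as in one-sided secure matrix multiplication \cite{CT}. Otherwise, padding with zero rows would increase the download. To avoid this, \cite{ZLTD} repeats the coefficient matrix along a block diagonal, which multiplies the upload by up to $K^2$. Upload costs have also been studied for PIR \cite{TSC}, for two-sided secure matrix multiplication \cite{Kakar}, and for homomorphic secret sharing \cite{FIKW}. We know of no published improvement of the upload cost in \cite{ZLTD} at the same download for general $P$ and $K$, and of no matching converse.

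This paper makes two contributions. The first is a scheme in which a server reuses each query vector on several parts of the files. For example, when $P=K-1$, it sends two symbols per file to a server instead of $K(K-1)$, with the same download. The second is a converse for arbitrary schemes whose download is asymptotically optimal as the number of files grows. It shows that the new scheme has the least possible upload at this operating point over every sufficiently large prime field. Over extension fields of sufficiently large characteristic, a variant of the scheme meets the converse.

Several tools come from other areas. The balance condition of Section~\ref{sec:packings} is semistability \cite{King} for representations of the Kronecker quiver, or of its two-field analogue \cite{DR}. The quadratic form that governs it, and the endomorphism count in Lemma~\ref{lem:necessary}, are classical \cite{Kac,DR}. For $e=1$, the same threshold governs maximum likelihood estimation in matrix normal models \cite{DM}, and a dimension count like that of Lemma~\ref{lem:subfield} appears in \cite{Reineke}. Ranks of sums of Kronecker products were studied by castling in \cite{GLS}. Sparse ``tree'' representations were built from a base range and reflections in \cite{Weist}. Lemma~\ref{lem:explicit} follows that pattern and adds an invertible map with a linear-time inverse. Answers that are linear only over a subfield originate in Reed--Solomon repair \cite{GW}; see also \cite{FIKW}. The converse uses entropic sumset inequalities \cite{Tao,GGMT}.

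\subsubsection*{Notation}
We write $[m:n)=\{m,\ldots,n-1\}$ and $A_{\cT}=(A_n)_{n\in\cT}$. The field is $\F=\F_q$, and entropies are in $q$-ary units. The row space of $\bC$ is $\row\bC$. For a subspace $V$ of row vectors, $V\bW$ denotes the product of a basis matrix of $V$ with $\bW$.

\section{Problem Formulation}

We use the model of \cite{ZLTD}. Each of $N$ servers stores a uniformly random matrix $\bW\in\F^{M\times L}$, whose rows are the files. The user holds $\bC\in\F^{P\times M}$ and wants $\bC\bW$. Throughout, $1\leq T<N-S$, and $\bC$ is uniform, so that every coefficient matrix must be served.

The user generates queries $\cQ_{[0:N)}$ from $\bC$ and private randomness, independently of $\bW$. Server $n$, if responsive, returns an answer $A_n$ that is a function of $(\cQ_n,\bW)$. Two constraints must hold.
\begin{itemize}
\item \textbf{Correctness:} $H(\bC\bW\mid A_{\cN},\cQ_{[0:N)},\bC)=0$ for every set $\cN$ of $N-S$ servers.
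\item \textbf{Privacy:} $I(\bC;\cQ_{\cT})=0$ for every set $\cT$ of $T$ servers.
\end{itemize}
Giving $\bC$ to the decoder only strengthens the converse; our decoders do not use it. The upload and download costs are
\[
U=\sum_{n\in[0:N)}H(\cQ_n),\qquad D=\max_{|\cN|=N-S}\ \sum_{n\in\cN}H(A_n).
\]
The query, server computation, and decoding complexities count the field operations needed to form all queries, to form one answer, and to recover $\bC\bW$, respectively. For a subfield $\F_0\subseteq\F$, a scheme has \emph{$\F_0$-linear answers} if, for every fixed query, the answer is an $\F_0$-linear function of $\bW$.

\section{Main Results and Discussions}

Given $P$ and $K$, put $g=\gcd(P,K)$, $\mu=P/g$, and $\nu=K/g$. For an integer $e\geq1$, define
\begin{equation}\label{eq:kappa}
\kappa_e=\left\lceil\frac{e(\mu^2-1)+\nu^2}{e\mu\nu}\right\rceil .
\end{equation}
Thus an integer $a$ satisfies $a\geq\kappa_e$ if and only if $\delta:=e\mu^2+\nu^2-ae\mu\nu\leq e$.

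\begin{Theorem}\label{thm:explicit}
Let $K\geq1$ and $R\geq0$ be integers with $K+R\leq N-S-T$. Assume $q\geq N+K+T$ and $\nu\mid L$. There is an explicit PMLC scheme with $\F$-linear answers that achieves
\begin{align*}
\text{Upload Cost:}\quad&(N-R)\kappa_1M,\\
\text{Download Cost:}\quad&(N-S)PL/K,\\
\text{Query Complexity:}\quad&O\big(\kappa_1M(N-R)\log^2(N-R)\log\log(N-R)\big),\\
\text{Server Computation Complexity:}\quad&O\Big(\frac{\mu+\nu-1}{\nu}\Big\lceil\frac{(N-R)M}{N}\Big\rceil L\Big),\\
\text{Decoding Complexity:}\quad&O\Big(\frac{PL}{K}(N-S)\log^2(N-S)\log\log(N-S)\Big).
\end{align*}
\end{Theorem}

\begin{Theorem}\label{thm:subfield}
Let $K,R$ be as in Theorem~\ref{thm:explicit}. Let $\F_0$ be a subfield with $[\F:\F_0]=e$ and $|\F_0|\geq N+K+T$. There is an integer $E$, depending only on $q,e,P,K$, such that whenever $E\mid L$, a PMLC scheme with $\F_0$-linear answers achieves $U=(N-R)\kappa_eM$ and $D=(N-S)PL/K$.
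\end{Theorem}

\begin{Theorem}\label{thm:converse}
Fix $q,N,S,T,P$, and let $K=N-S-T$. Consider any sequence of PMLC schemes with $M\to\infty$ and arbitrary file lengths $L=L(M)$. Then $\liminf D/L\geq(N-S)P/K$.

Suppose further that $D/L\to(N-S)P/K$. Let $\F_0$ be a subfield with $[\F:\F_0]=e$, and assume either that $\F_0$ is the prime field of $\F$ or that the answers are $\F_0$-linear. Then
\[
\liminf_{M\to\infty}H(\cQ_n)/M\geq\kappa_e\qquad\text{for every server }n.
\]
\end{Theorem}

The bound on $D$ is of a familiar type \cite{SJ18,CT}; the bound on the queries is the new assertion. Taking $R=0$ in Theorems~\ref{thm:explicit} and~\ref{thm:subfield} gives the following.

\begin{Corollary}
Fix $q=p^e$ with $p$ prime, and let $K=N-S-T$. Consider sequences of schemes with $M\to\infty$ and $D/L\to(N-S)P/K$.
\begin{enumerate}
\item If $p\geq N+K+T$, the minimum of $\liminf U/M$ over all such sequences is $N\kappa_e$.
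\item If $q\geq N+K+T$, the minimum over those with $\F$-linear answers is $N\kappa_1$.
\end{enumerate}
\end{Corollary}

Theorem~1 of \cite{ZLTD} has a further parameter $E$, with $K\mid PE$ and $E\mid L$, whose best value is $\nu$. The comparison is then as follows.
\begin{itemize}
\item The upload cost and query complexity of \cite{ZLTD} are those of Theorem~\ref{thm:explicit} with $\kappa_1$ replaced by $\mu\nu$. We have $\kappa_1\leq\mu+\nu-1\leq\mu\nu$, and the last inequality is strict unless one of $P,K$ divides the other. Also $\kappa_1\leq\lceil P/K+K/P\rceil$, which is bounded when $P$ and $K$ are comparable, whereas $\mu\nu$ can equal $PK$.
\item Apart from the rounding of $(N-R)M/N$, the server complexity of \cite{ZLTD} has $\mu\nu$ in place of $\mu+\nu-1$. The download cost and decoding complexity are the same. For $(P,K)=(9,10)$, the upload falls by a factor of $45$ and the server bound by a factor of $5$.
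\item For PLC, that is $P=1$, we have $\kappa_e=\lceil K/e\rceil$. So at $K=N-S-T$ and $R=0$, the upload of \cite{ZLTD} is asymptotically optimal over prime fields. Theorem~\ref{thm:subfield} reduces it by a factor of up to $e$ over suitable extension fields.
\end{itemize}

\begin{Remark}
Theorem~\ref{thm:converse} concerns only the download-optimal end of the tradeoff. We do not claim optimality for $K<N-S-T$. When $p<N+K+T$, the lower bound $N\kappa_e$ remains valid, but we do not know in general whether it is attained. Theorem~\ref{thm:subfield} is an existence result and makes no claim about computational complexity.
\end{Remark}

\section{A PMLC Scheme With Reusable Queries}

This section proves Theorems~\ref{thm:explicit} and~\ref{thm:subfield}. We start with the smallest case in which Theorem~\ref{thm:explicit} gains.

\subsection{Illustrative Example}
Let $N=5$, $T=S=1$, $P=2$, $K=L=3$, and $R=0$. Let $\mathbf{r}_0,\mathbf{r}_1$ be the rows of $\bC$, let $\mathbf{x}_0,\mathbf{x}_1,\mathbf{x}_2$ be the columns of $\bW$, and put $y_{ij}=\mathbf{r}_i\mathbf{x}_j$. Choose distinct field elements $\alpha_0,\ldots,\alpha_4,\beta_0,\ldots,\beta_3$ and independent uniform row vectors $\mathbf{z},\mathbf{z}'$. The user forms polynomials $\mathbf{u},\mathbf{v}$ of degree at most $3$ whose values at $\beta_0,\ldots,\beta_3$ are
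\[
\mathbf{u}:\ (\mathbf{r}_0,\mathbf{r}_1,\mathbf{0},\mathbf{z}),\qquad\mathbf{v}:\ (\mathbf{r}_1,\mathbf{0},\mathbf{r}_0,\mathbf{z}').
\]
Server $n$ receives the uniform pair $\mathbf{u}(\alpha_n),\mathbf{v}(\alpha_n)$. It returns the value at $\alpha_n$ of
\[
h(x)=\big(\mathbf{u}(x)\mathbf{x}_0+\mathbf{v}(x)\mathbf{x}_2,\ \ \mathbf{u}(x)\mathbf{x}_1+\mathbf{v}(x)\mathbf{x}_0\big).
\]
Any four answers determine $h$, and
\[
h(\beta_0)=(y_{00}+y_{12},\ y_{01}+y_{10}),\qquad h(\beta_1)=(y_{10},y_{11}),\qquad h(\beta_2)=(y_{02},y_{00}).
\]
Two subtractions now give all of $\bC\bW$. The download is $8$ symbols, as in \cite{ZLTD}, while the upload is $10M$ instead of $30M$.

\subsection{General Description of the Scheme}\label{sec:general}
Fix a subfield $\F_0$ with $[\F:\F_0]=e$ and $|\F_0|\geq N+K+T$. A \emph{$(P,K)$-packing of width $a$ and length $E$} consists of matrices $\bG_0,\ldots,\bG_{K-1}\in\F^{a\times P}$ and an $\F_0$-linear map $\Phi:\F^{a\times E}\to\F_0^{ePE/K}$ such that
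\begin{equation}\label{eq:packing}
\bY\longmapsto\big(\Phi(\bG_k\bY)\big)_{k\in[0:K)}
\end{equation}
is a bijection from $\F^{P\times E}$ to $\F_0^{ePE}$. A $(\mu,\nu)$-packing gives a $(P,K)$-packing of the same width and length: split the rows of $\bY$ into $g$ groups, and apply the $\nu$ matrices to each group.

Given a packing, we use the Lagrange encoding with forced zeros of \cite{ZLTD}. Choose distinct elements $\alpha_{[0:N)},\beta_{[0:K+T)}$ of $\F_0$. Assign file $m$ to the servers
\[
\cN_m=\{(m(N-R)+i)\bmod N:\ i\in[0:N-R)\}.
\]
Each server is assigned at most $\lceil(N-R)M/N\rceil$ files. Let $\mathbf{c}_m$ be column $m$ of $\bC$. Let $f_m$ be the polynomial of degree less than $K+T+R$, with coefficients in $\F^a$, such that
\[
f_m(\beta_k)=\bG_k\mathbf{c}_m\ \ (k\in[0:K)),\qquad f_m(\beta_k)=\mathbf{z}_{m,k}\ \ (k\in[K:K+T)),\qquad f_m(\alpha_n)=\mathbf{0}\ \ (n\notin\cN_m),
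\]
where the $\mathbf{z}_{m,k}$ are independent and uniform. The query to server $n$ is $\cQ_n=(f_m(\alpha_n))_{m:\,n\in\cN_m}$.

Split $\bW$ into $L/E$ blocks of $E$ columns. For each block $\bW'$, with rows $\mathbf{w}'_m$, server $n$ returns
\begin{equation}\label{eq:answer}
\Phi\Big(\sum_{m:\,n\in\cN_m}f_m(\alpha_n)\mathbf{w}'_m\Big).
\end{equation}
Let $h(x)$ be obtained by applying $\Phi$ to each coefficient of $\sum_mf_m(x)\mathbf{w}'_m$. Evaluation at a point of $\F_0$ commutes with $\Phi$. Hence \eqref{eq:answer} equals $h(\alpha_n)$, and $h(\beta_k)=\Phi(\bG_k\bC\bW')$ for $k\in[0:K)$. Since $\deg h<K+T+R\leq N-S$, any $N-S$ answers determine $h$. Inverting \eqref{eq:packing} gives $\bC\bW'$.

\subsection{Construction of Packings}\label{sec:packings}

\begin{Lemma}\label{lem:explicit}
Let $\mu,\nu\geq1$ be coprime, with $\mu^2+\nu^2-a\mu\nu\leq1$. There are explicit matrices $\bH_0,\ldots,\bH_{a-1}\in\{0,\pm1\}^{\nu\times\mu}$, with $\mu+\nu-1$ nonzero entries in total, such that
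\[
\Theta:\F^{\mu\times\nu}\to\F^{\nu\times\mu},\qquad\Theta(\bY)=\sum_{t\in[0:a)}\bH_t\bY\bH_t,
\]
is a bijection whose inverse can be evaluated with $O(\mu\nu)$ operations.
\end{Lemma}
\begin{proof}
Transposing every $\bH_t$ exchanges $\mu$ and $\nu$, so assume $\mu\leq\nu$. We use induction on $\nu$, and also require that $\bH_0$ be the identity $\mathbf{I}_\mu$ stacked on a zero matrix.

\emph{Case 1: $\nu\leq(a-1)\mu+1$.} Say that $u\in[0:\mu+\nu-1)$ lies in block $\lfloor u/\mu\rfloor$, which is less than $a$. For each such $u$, place a $1$ at position $(u\bmod\nu,\,u\bmod\mu)$ of $\bH_{\lfloor u/\mu\rfloor}$. Then $\Theta$ is described by a bipartite multigraph. Each pair $(u,v)$ in a common block is an edge joining the input entry $(u\bmod\mu,\,v\bmod\nu)$ to the output entry $(u\bmod\nu,\,v\bmod\mu)$.

Select the edges $(u,v)$, in any block $t$, that satisfy
\begin{equation}\label{eq:matching}
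\mu-1\leq u+v-t\mu<\mu+\nu-1.
\end{equation}
At the input $(i,j)$, this reads $\mu-1\leq i+v<\mu+\nu-1$. Exactly one integer $v\equiv j\pmod\nu$ satisfies it, and this $v$ lies in $[0:\mu+\nu-1)$. It determines $t$ and $u=t\mu+i$, and $u\leq v+i<\mu+\nu-1$. So every input meets exactly one selected edge. Since \eqref{eq:matching} is symmetric in $u$ and $v$, so does every output. Thus the graph has a perfect matching.

An input $(i,j)$ meets at most two edges, with $v=j$ and $v=j+\nu$. If it meets both, then $j<\mu-1$, so the first is in block $0$ and the second is not. The same holds for outputs, with $u$ in place of $v$. Along a cycle, the edges of block $0$ would therefore alternate with the others. Passing from a block-$0$ edge through its input and then an output to the next block-$0$ edge changes $u$ to $u-\nu$ modulo $\mu$. By coprimality, some block-$0$ edge of the cycle has $u=\mu-1$. But its output meets only one edge, as $u+\nu$ is out of range. Hence there is no cycle.

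The graph is a disjoint union of paths with a perfect matching. So $\Theta$ is inverted by successive subtractions along the paths.

\emph{Case 2: $\nu>(a-1)\mu+1$.} The hypothesis forces $a\geq3$, so $\nu>2\mu$. Put $\lambda=a\mu-\nu<\mu-1$. The hypothesis reads $\mu^2-\lambda\nu\leq1$, which gives $\lambda\geq1$. The coprime pair $(\lambda,\mu)$ satisfies $\lambda^2+\mu^2-a\lambda\mu=\mu^2-\lambda\nu\leq1$. Let $\bJ_t\in\F^{\mu\times\lambda}$ be its matrices.

Write $\F^\nu=(\F^\mu)^{a-1}\oplus\F^{\mu-\lambda}$. For $t\geq1$, let $\bH_t$ be the inclusion of the $t$-th copy of $\F^\mu$. For $x\in\F^\lambda$ and $x'\in\F^{\mu-\lambda}$, put
\[
\bH_0(x,x')=(-\bJ_1x,\ldots,-\bJ_{a-1}x,\ x').
\]
The number of nonzero entries is $(a-1)\mu+(\mu-1)+(\mu-\lambda)=\mu+\nu-1$. We have $\sum_t\bH_t\bJ_t=\mathbf{0}$, and $\bH=[\bH_0\ \cdots\ \bH_{a-1}]$ contains $\mathbf{I}_\nu$ among its columns. Counting dimensions, $\ker\bH$ is the column space of the vertical stack of the $\bJ_t$.

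Given $\bX\in\F^{\nu\times\mu}$, use the identity columns to write $\bX=\sum_t\bH_t\bX_t$. By induction, solve $\sum_t\bJ_t\bY'\bJ_t=-\sum_t\bX_t\bJ_t$, and put $\bY_t=\bX_t+\bJ_t\bY'$. Then $\sum_t\bY_t\bJ_t=\mathbf{0}$. So $[\bY_0\ \cdots\ \bY_{a-1}]=\bY\bH$ for a matrix $\bY$, which can be read off from the identity columns. Finally, $\Theta(\bY)=\sum_t\bH_t\bY_t=\bX$. Thus $\Theta$ is onto, hence bijective.

Since $a\mu<2\nu$, this takes $O(\mu\nu)$ operations and one recursive call of size $\lambda\mu<\mu\nu/2$. The total is $O(\mu\nu)$. Exchanging $\bH_0$ and $\bH_1$ restores the required form of $\bH_0$.
\end{proof}

Take $a=\kappa_1$ and $\F_0=\F$. For $k\in[0:\nu)$, let row $t$ of $\bG_k$ be row $k$ of $\bH_t$. Let $\Phi$ send a matrix in $\F^{a\times\nu}$ with rows $\mathbf{x}_t$ to $\sum_t\mathbf{x}_t\bH_t$. Then $\Phi(\bG_k\bY)$ is row $k$ of $\Theta(\bY)$. This is a $(\mu,\nu)$-packing of width $\kappa_1$ and length $\nu$, and we use it for Theorem~\ref{thm:explicit}.

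For a general subfield, consider a list of $K$ matrices $\bG_k\in\F^{a\times P}$. For an $\F$-subspace $\cX\subseteq\F^P$, let $\rho(\cX)$ be the $\F_0$-dimension of the $\F_0$-span of the restrictions $\bG_k|_{\cX}$. Call the list \emph{balanced} if
\[
\rho(\cX)\geq\frac{K}{P}\dim_{\F}\cX\qquad\text{for every }\cX.
\]
We need one known result.

\begin{Lemma}[{\cite[Theorem 1.5 and Corollary 1.7]{IQS}}]\label{lem:ncrank}
Let $\mathcal{M}$ be a linear space of $n\times n$ matrices over a finite field $\F_0$. For a subspace $\mathcal{U}\subseteq\F_0^n$, let $\mathcal{M}(\mathcal{U})$ be the span of its images under $\mathcal{M}$. If $\dim\mathcal{M}(\mathcal{U})\geq\dim\mathcal{U}$ for every $\mathcal{U}$, then $\mathcal{M}\otimes\F_0^{b\times b}$ contains an invertible matrix for some $b\geq1$.
\end{Lemma}

\begin{Lemma}\label{lem:subfield}
If $r=|\F_0|\geq\nu+3$, there is a $(\mu,\nu)$-packing of width $a=\kappa_e$.
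\end{Lemma}
\begin{proof}
Choose $\nu$ matrices $\bG_k\in\F^{a\times\mu}$ independently and uniformly. Suppose that they are not balanced, and let $y\in[0:\nu)$ be the value of $\rho$ on a violating subspace. Put $x=\lfloor\mu y/\nu\rfloor+1\leq\mu$ and $z=\nu-y$. Then there are an $x$-dimensional subspace $\cX\subseteq\F^\mu$ and a $z$-dimensional subspace of $\F_0^\nu$ all of whose members $\lambda$ satisfy $\sum_k\lambda_k\bG_k|_{\cX}=0$.

A fixed pair of subspaces has this property with probability $r^{-aexz}$. The number of pairs is at most $c^2r^{ex(\mu-x)+yz}$, where $c=\prod_{i\geq1}(1-r^{-i})^{-1}\leq(r-1)/(r-2)$. The integer $\chi=ex(\mu-x)+yz-aexz$ satisfies
\[
\frac{\mu\nu\chi}{xz}=\delta-(\nu x-\mu y)\Big(\frac{\nu}{x}+\frac{e\mu}{z}\Big),
\]
where $\nu x-\mu y\geq1$ and $\delta\leq e$. If $\delta\leq0$, the right side is negative. If $\delta>0$, it is also negative, because
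\[
\frac{\nu}{x}+\frac{e\mu}{z}\geq\frac{\nu}{\mu}+\frac{e\mu}{\nu}=ae+\frac{\delta}{\mu\nu}>\delta.
\]
So $\chi\leq-1$. Summing over $y$, the failure probability is at most $\nu c^2/r<\nu/(r-3)\leq1$. Hence a balanced list exists; fix one.

Let $\mathcal{M}$ be the space of maps $\bY\mapsto(\Phi(\bG_k\bY))_k$ on $\F^{\mu\times\nu}$, where $\Phi$ ranges over all $\F_0$-linear maps $\F^{a\times\nu}\to\F_0^{e\mu}$. These are square over $\F_0$. Given an $\F_0$-subspace $\mathcal{U}\subseteq\F^{\mu\times\nu}$, let $\cX$ be the $\F$-span of the columns of its members. Then $\dim_{\F_0}\mathcal{U}\leq e\nu\dim_{\F}\cX$.

Also $\mathcal{M}(\mathcal{U})=\mathcal{V}\otimes\F_0^{e\mu}$, where $\mathcal{V}\subseteq\F_0^\nu$ is spanned by the vectors $(\psi(\bG_k\bY))_k$ with $\bY\in\mathcal{U}$ and $\psi$ an $\F_0$-linear functional. The annihilator of $\mathcal{V}$ is $\{\lambda:\sum_k\lambda_k\bG_k|_{\cX}=0\}$, so $\dim\mathcal{V}=\rho(\cX)$. By balance,
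\[
\dim\mathcal{M}(\mathcal{U})=e\mu\rho(\cX)\geq e\nu\dim_{\F}\cX\geq\dim_{\F_0}\mathcal{U}.
\]
The space $\mathcal{M}\otimes\F_0^{b\times b}$ consists of the maps of the same form with $\Phi:\F^{a\times\nu b}\to\F_0^{e\mu b}$. Lemma~\ref{lem:ncrank} therefore gives a packing of length $\nu b$.
\end{proof}

We use this packing for Theorem~\ref{thm:subfield}. The lemma applies because $N+K+T\geq2K+2\geq\nu+3$.

\subsection{Performance Analysis}

\subsubsection*{Upload Cost}
Each file contributes $a$ symbols to each of $N-R$ queries. The total is $(N-R)aM$, with $a=\kappa_1$ or $a=\kappa_e$.

\subsubsection*{Download Cost}
An answer has $(L/E)(ePE/K)$ symbols of $\F_0$, which is $PL/K$ in $q$-ary units.

\subsubsection*{Privacy}
Write $f_m(x)=\widetilde f_m(x)\prod_{n\notin\cN_m}(x-\alpha_n)$. For fixed $\bC$, the polynomial $\widetilde f_m$ is uniform among those of degree less than $K+T$ with prescribed values at $\beta_0,\ldots,\beta_{K-1}$. Its values at any $T$ of the points $\alpha_n$ are therefore uniform. They are independent over $m$, so the law of $\cQ_{\cT}$ does not depend on $\bC$.

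The remaining estimates concern the explicit packing. As in \cite{ZLTD}, we use that interpolating, or evaluating at $n$ points, a polynomial of degree less than $n$ takes $O(n\log^2n\log\log n)$ operations \cite{vzGG}. Public constants are precomputed.

\subsubsection*{Query Complexity}
Forming all $\bG_k\mathbf{c}_m$ takes $O((P+K)M)=O(\kappa_1KM)$ operations. Each of the $\kappa_1M$ scalar components of the $\widetilde f_m$ is then interpolated from $K+T\leq N-R$ values and evaluated at $N-R$ points.

\subsubsection*{Server Computation Complexity}
The map $\Phi$ reads at most $\mu+\nu-1$ entries of its argument in \eqref{eq:answer}. Each entry is an inner product of length at most $\lceil(N-R)M/N\rceil$, and there are $L/\nu$ blocks.

\subsubsection*{Decoding Complexity}
The user interpolates and evaluates $PL/K$ scalar polynomials of degree less than $N-S$. It then applies $\Theta^{-1}$ a total of $gL/\nu$ times, at an additional cost of $O(PL)$.

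This completes the proofs of Theorems~\ref{thm:explicit} and~\ref{thm:subfield}.

\section{The Converse}

In this section $K=N-S-T$, and $q,N,S,T,P,\F_0$ are fixed. We first show that optimal download makes any $T$ answers, together with $\bC\bW$, nearly determine the other answers. We then show that this is impossible if the answers depend on fewer than $\kappa_e$ combinations of the files. Finally, a random walk on queries turns this into a bound on their entropy.

\subsection{Preliminary Lemmas}

\begin{Lemma}\label{lem:necessary}
If a list of $K$ matrices in $\F^{a\times P}$ is balanced, then $a\geq\kappa_e$.
\end{Lemma}
\begin{proof}
Equality holds in the balance condition for $\F^P$. Choose a nonzero $\cX$ of least dimension for which it holds. Then $(\dim\cX,\rho(\cX))=(h\mu,h\nu)$ for an integer $h\geq1$. Let $\mathcal{G}$ be the $\F_0$-span of the $\bG_k|_{\cX}$, and let
\[
\mathcal{A}=\{\varphi\in\operatorname{End}_{\F}(\cX):\mathcal{G}\varphi\subseteq\mathcal{G}\}.
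\]
Counting linear conditions over $\F_0$ gives $\dim\mathcal{A}\geq eh^2\mu^2-h\nu(aeh\mu-h\nu)=h^2\delta$.

Suppose that $\varphi\in\mathcal{A}$ is nonzero and singular. The space $\mathcal{G}\varphi$ has dimension $\rho(\im\varphi)$, and it lies in the kernel of the restriction of $\mathcal{G}$ to $\ker\varphi$. So $\rho(\im\varphi)+\rho(\ker\varphi)\leq h\nu$. By minimality of $\cX$, the same sum exceeds $h\nu$, a contradiction.

Hence the finite algebra $\mathcal{A}$ is a division algebra, and $\cX$ and $\mathcal{G}$ are vector spaces over it. Its $\F_0$-dimension thus divides both $eh\mu$ and $h\nu$, and so divides $eh$. Therefore $h^2\delta\leq eh$, which gives $\delta\leq e$.
\end{proof}

The next estimate is standard; compare \cite{Tao} and \cite[Appendix A]{GGMT}.

\begin{Lemma}\label{lem:sumset}
Let $X,\Delta_0,\ldots,\Delta_y$ be independent in a finite abelian group, with each $\Delta_j$ distributed as $\Delta=\Delta_0$. Put $\xi=2H(X+\Delta)-H(X)-H(\Delta)$. For integers $m_j\geq0$,
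\[
H\Big(X+\sum_jm_j\Delta_j\Big)-H(X)\leq\sum_j\big(H(X+m_j\Delta_j)-H(X)\big)\leq3\xi\sum_jm_j.
\]
\end{Lemma}
\begin{proof}
For independent $X,X_1,X_2$, data processing gives $H(X+X_1+X_2)-H(X+X_1)\leq H(X+X_2)-H(X)$. Iterating proves the first inequality. Next, if $X_3$ is independent of $(X_1,X_2)$, then
\[
H(X_1-X_2)+H(X_3)\leq H(X_1+X_3,X_2+X_3)\leq H(X_1+X_3)+H(X_2+X_3).
\]
Let $X',\Delta'$ be independent copies of $X,\Delta$. Both $H(X+\Delta)-H(X)$ and $H(X+\Delta)-H(\Delta)$ lie in $[0,\xi]$. Taking $(X_1,X_2,X_3)=(X',X+\Delta,\Delta')$ therefore gives $H(X'-X-\Delta)\leq H(X)+3\xi$. Taking $(m\Delta,-X-\Delta,X')$ then gives $H(X+(m+1)\Delta)\leq H(X+m\Delta)+3\xi$.
\end{proof}

We also use an averaging bound. If $B$ is a fixed function of $\bW$, and $\bC'\in\F^{h\times M}$ is uniform and independent of $\bW$, then
\begin{equation}\label{eq:average}
I(B;\bC'\bW\mid\bC')\leq H(B)/\lfloor M/h\rfloor.
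\end{equation}
Indeed, $\row\bC'$ can be extended at random to a uniform $h$-dimensional subspace. Each of $\lfloor M/h\rfloor$ disjoint $h$-row blocks of a uniform invertible matrix spans such a subspace. The products of these blocks with $\bW$ are independent, so their mutual informations with $B$ sum to at most $H(B)$.

\subsection{Alignment of the Answers}
Fix a set $\cN$ of $N-S=K+T$ servers. A \emph{transcript} is a value $\omega$ of $(\bC,\cQ_{[0:N)})$. We write $H_\omega$ and $I_\omega$ for entropies over $\bW$ with $\omega$ fixed. Call $\omega$ \emph{$\theta$-good} if, for every $T$-subset $\cT\subseteq\cN$ and every $n\in\cN$,
\begin{equation}\label{eq:good}
H_\omega(A_{\cN}\mid A_{\cT},\bC\bW)\leq\theta L,\qquad H_\omega(A_n)\leq PL/K+\theta L.
\end{equation}

\begin{Lemma}\label{lem:align}
As $M\to\infty$, $\liminf D/L\geq(N-S)P/K$. If $D/L\to(N-S)P/K$, there is $\theta=o(1)$ such that a transcript is $\theta$-good with probability $1-o(1)$.
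\end{Lemma}
\begin{proof}
We may assume $D=O(L)$. Consider the nonnegative quantities
\begin{gather*}
\gamma=PL-H_\omega(\bC\bW),\qquad\sigma=\sum_{n\in\cN}H_\omega(A_n)-H_\omega(A_{\cN}),\\
\iota_{\cT}=I_\omega(A_{\cT};\bC\bW),\qquad\zeta_{\cT}=H_\omega(A_{\cN}\mid A_{\cT},\bC\bW).
\end{gather*}
Since $\bC$ has full rank with probability $1-o(1)$, we have $\mathbb{E}\gamma=o(L)$. Privacy and \eqref{eq:average} give $\mathbb{E}\iota_{\cT}=o(L)$. Correctness gives
\begin{equation}\label{eq:identity}
H_\omega(A_{\cN})-H_\omega(A_{\cT})=PL-\gamma-\iota_{\cT}+\zeta_{\cT}.
\end{equation}
By Han's inequality, the average of $H_\omega(A_{\cT})$ over $\cT$ is at least $\frac{T}{K+T}H_\omega(A_{\cN})$. Averaging \eqref{eq:identity} over $\cT$ and $\omega$ yields
\[
\frac{K}{K+T}\big(D-\mathbb{E}\sigma\big)\geq PL-o(L)+\mathbb{E}\operatorname{avg}_{\cT}\zeta_{\cT}.
\]
This proves the first claim.

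Under the second hypothesis, all four quantities have expectation $o(L)$. By Markov's inequality, they are all $o(L)$ on an event of probability $1-o(1)$. The left side of \eqref{eq:identity} is within $\sigma$ of $\sum_{n\in\cN\setminus\cT}H_\omega(A_n)$. So on this event, every $K$ of the numbers $H_\omega(A_n)$ sum to $PL+o(L)$. There are more than $K$ such numbers, so each is $PL/K+o(L)$.
\end{proof}

\subsection{Aligned Answers Force Balance}

\begin{Lemma}\label{lem:rigid}
Let $\bG_0=\mathbf{0}$, and let $\bG_1,\ldots,\bG_K\in\F^{a\times P}$ be a list that is not balanced. There is $\tau_0>0$, independent of $L$, for which the following is impossible when $\tau\leq\tau_0$.

The pair $(Z,Y)$ is uniform on $\F^{a\times L}\times\F^{P\times L}$, $Z_k=Z+\bG_kY$, and the random variables $B,A_0,\ldots,A_K$ satisfy, for all $j,k$,
\begin{enumerate}
\item[(i)] $I(B;Z,Y)\leq\tau L$;
\item[(ii)] $H(A_k\mid B,Z_k)\leq\tau L$;
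\item[(iii)] $H(A_k\mid B,A_j,Y)\leq\tau L$;
\item[(iv)] $H(Y\mid B,A_0,\ldots,A_K)\leq\tau L$;
\item[(v)] $H(A_k)\leq PL/K+\tau L$.
\end{enumerate}
Here we assume either that $\F_0$ is the prime field or that all these variables are $\F_0$-linear functions of one uniform vector.
\end{Lemma}
\begin{proof}
Write $\lesssim$, $\gtrsim$, and $\approx$ for relations that hold up to $O(\tau L)$, with constants depending only on $q,a,P,K$. Call a vector \emph{nearly uniform given $B$} if its conditional entropy is $\approx$ the maximum possible. This property passes to surjective linear images.

We may assume $\sum_k\im\bG_k=\F^a$. Otherwise, move the component of $Z$ in a complement of this sum into $B$, which preserves (i)--(v). Put $d=H(A_0\mid B)\lesssim PL/K$.

\emph{Step 1: a noise that does not hide $A_0$.}
Suppose that $(B,Z^\circ,A^\circ)$ has the law of $(B,Z,A_0)$. A \emph{move along $k$} consists of two draws, each independent of all earlier variables given the values conditioned on.
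\begin{itemize}
\item Draw $(Y^\circ,A_k^\circ)$ from the law of $(Y,A_k)$ given $(B,Z,A_0)=(B,Z^\circ,A^\circ)$.
\item Draw $(Y^\bullet,A^\bullet)$ from the law of $(Y,A_0)$ given $(B,Z_k,A_k)=(B,Z^\circ+\bG_kY^\circ,A_k^\circ)$.
\end{itemize}
Put $Z^\bullet=Z^\circ+\bG_k(Y^\circ-Y^\bullet)$. Then $(B,Z^\bullet,A^\bullet)$ again has the law of $(B,Z,A_0)$. By (i) and (ii), each of $Y^\circ,Y^\bullet$ has entropy at least $PL-2\tau L$ given all earlier variables. By (iii), $H(A^\circ\mid B,A^\bullet,Y^\circ,Y^\bullet)\leq2\tau L$.

Starting from $(Z,A_0)$, move along $1,\ldots,K$ to reach $(Z',A')$. Move along $1,\ldots,K$ again to reach $(Z'',A'')$. Let $\widehat Y$ be the list of the $4K$ new copies of $Y$. By the chain rule, $(Z,Y,\widehat Y)$ is nearly uniform given $B$. So is its surjective linear image $(Z,Y,Z',Z'')$. Also $H(A_0\mid B,A'',\widehat Y)\approx0$. Since $Z-Z''$ is a function of $\widehat Y$,
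\[
I(A_0;\widehat Y\mid B,A'',Z-Z'')\leq I(Z;\widehat Y\mid B)+H(A_0,A''\mid B,Z,Z'')\approx0.
\]
Hence $H(A_0\mid B,A'',Z-Z'')\approx0$.

Put $\Lambda=(B,Z',A',A'')$ and $\Delta=-Z''$. The second round of moves depends on the past only through $(B,Z',A')$. So, given $\Lambda$, the variable $\Delta$ is exactly independent of the original variables. Using $H(A',A''\mid B,Z',Z'')\approx0$, $H(A'\mid B,Z')\approx0$, and $H(A''\mid B)=d$, we obtain
\begin{equation}\label{eq:noise}
H(Z,Y\mid\Lambda)\approx(a+P)L,\qquad H(\Delta\mid\Lambda)\gtrsim aL-d,\qquad H(A_0\mid\Lambda,Z+\Delta)\approx0.
\end{equation}

\emph{Step 2: combinations of such noises do not hide any $A_k$.}
We have $I(A_0;\Lambda\mid B)\lesssim I(Z;\Lambda\mid B)\approx0$, so $H(A_0\mid\Lambda)\approx d$. With \eqref{eq:noise}, this gives
\[
H(Z+\Delta\mid\Lambda,A_0)\lesssim aL-d,\qquad H(Z\mid\Lambda,A_0)\gtrsim aL-d,\qquad H(\Delta\mid\Lambda,A_0)\gtrsim aL-d.
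\]
Let $\Delta_0,\ldots,\Delta_K$ be copies of $\Delta$ that, given $\Lambda$, are independent of one another and of the original variables. Let $\Gamma=\sum_jm_j\Delta_j$ with $m_j\in\F_0$. We claim that
\begin{equation}\label{eq:sum}
H(Z+\Gamma\mid\Lambda,A_0)\lesssim H(Z\mid\Lambda,A_0).
\end{equation}
If $\F_0$ is the prime field, apply Lemma~\ref{lem:sumset} for each value of $(\Lambda,A_0)$ and average. The three bounds above show that the average of $\xi$ is $O(\tau L)$.

In the linear case, all variables constructed so far are jointly uniform on an $\F_0$-subspace. Given $\Lambda$, the variable $\Delta$ is thus uniform on a coset of an $\F_0$-subspace. For $m_j\neq0$, the law of $m_j\Delta$ is then a translate of that of $\Delta$. The data processing step in Lemma~\ref{lem:sumset} gives \eqref{eq:sum}.

From \eqref{eq:sum} and $H(Z+\Gamma\mid\Lambda)\geq H(Z\mid\Lambda)$, we get
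\[
H(A_0\mid\Lambda,Z+\Gamma)\lesssim H(A_0\mid\Lambda)+H(Z\mid\Lambda,A_0)-H(Z\mid\Lambda)=H(A_0\mid\Lambda,Z)\approx0.
\]
By (iii), it follows that $H(A_k\mid\Lambda,Z_k+\Gamma,Y)\approx0$. By (ii) and \eqref{eq:noise},
\[
I(A_k;Y\mid\Lambda,Z_k+\Gamma)\leq I(A_k,Z_k,\Gamma;Y\mid\Lambda)=I(A_k,Z_k;Y\mid\Lambda)\approx0.
\]
Therefore
\begin{equation}\label{eq:robust}
H(A_k\mid\Lambda,Z_k+\Gamma)\approx0\qquad\text{for every }k.
\end{equation}

\emph{Step 3: counting.}
Choose $\cX$ with $x=\dim\cX$ and $y=\rho(\cX)<Kx/P$. After renumbering, the restrictions of $\bG_1,\ldots,\bG_y$ to $\cX$ form a basis of the $\F_0$-span of all the restrictions. Let $\overline Y$ be $Y$ with its columns reduced modulo $\cX$.

For each $k$, there are $m_{k0},\ldots,m_{ky}\in\F_0$ with sum $1$ such that $\bG_k-\sum_jm_{kj}\bG_j$ vanishes on $\cX$; the sum can be adjusted because $\bG_0=\mathbf{0}$. Then $Z_k-\sum_jm_{kj}Z_j$ is a function of $\overline Y$. Consequently, $\Xi=(Z_j+\Delta_j)_{j\in[0:y+1)}$ and $\overline Y$ determine $Z_k+\sum_jm_{kj}\Delta_j$. By \eqref{eq:robust} and (iv), $H(Y\mid\Lambda,\Xi,\overline Y)\approx0$.

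On the other hand, the chain rule and \eqref{eq:noise} give
\[
H(\Xi\mid\Lambda,Y)\geq H(Z\mid\Lambda,Y)+yH(\Delta\mid\Lambda)\gtrsim(y+1)aL-yd.
\]
Thus
\[
xL\approx H(Y\mid\Lambda,\overline Y)\approx I(Y;\Xi\mid\Lambda,\overline Y)\leq(y+1)aL-H(\Xi\mid\Lambda,Y)\lesssim yd\lesssim yPL/K.
\]
Since $x-yP/K\geq1/K$, this fails for small $\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
The bound on $D$ is in Lemma~\ref{lem:align}. For the bound on the queries, fix a server and a set $\cN$ of $K+T$ servers containing it. Split $\cN$ into a set $\cT_0$ of $T-1$ servers and $K+1$ further servers. Label the latter $0,\ldots,K$, with the given server labelled $0$. Put $\kappa=\kappa_e$ and fix $\eta>0$. Choose $\ell$ so that $\ell-1$ independent trials with success probability $1/(K+1)$ yield at least $\kappa$ successes with probability at least $1-\eta$.

\emph{Step 1: a walk on transcripts.}
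Let $j_0=0$, and draw a transcript $\omega_1$ with coefficient matrix $\bC_1$. For $i=1,\ldots,\ell-1$, draw a fresh uniform $j_i\in[0:K+1)$ and a fresh uniform matrix $\bC_{i+1}$. Then draw $\omega_{i+1}$ from the scheme, conditioned on $\bC_{i+1}$ and on the $T$ servers in $\cT_0\cup\{j_i\}$ receiving the same queries as in $\omega_i$. By privacy, this is well defined, and each $\omega_i$ has the law of a transcript.

Let $\cQ^{\rm in}$ be the queries of $\cT_0\cup\{0\}$ in $\omega_1$, and let $B$ be their answers. Let $A^i_k$ be the answer of server $k$ in $\omega_i$. The stack $\widehat{\bC}$ of $\bC_1,\ldots,\bC_\ell$ is uniform and independent of $\cQ^{\rm in}$. Put $\cR_i=\row\bC_1+\cdots+\row\bC_i$ and $\cR=\cR_\ell$. Until the last paragraph of the proof, entropies are taken over $\bW$ with the walk fixed.

By Lemma~\ref{lem:align} and \eqref{eq:average}, there is $\theta=o(1)$, with $\theta\geq\ell P/\sqrt M$, such that with probability $1-o(1)$,
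\begin{equation}\label{eq:event}
\text{every }\omega_i\text{ is }\theta\text{-good},\qquad\dim\cR=\ell P,\qquad I(B;\widehat{\bC}\bW)\leq\theta L.
\end{equation}
Consider the numbers $H(A^i_k\mid B,V\bW)/L$, over all $i,k$ and all subspaces $V\subseteq\cR$. There are at most $J$ of them, for a constant $J$. Among the $s_0=\lceil\frac12\log_3(1/\theta)\rceil$ disjoint intervals $(3^s\theta,3^{s+1}\theta]$ with $s\in[0:s_0)$, some interval contains one of these numbers with probability at most $J/s_0=o(1)$. Write this interval as $(\tau,3\tau]$. Then $\tau$ is deterministic and $\theta\leq\tau\leq\sqrt\theta$. Let $\mathcal{E}$ be the event that \eqref{eq:event} holds and none of the numbers lies in $(\tau,3\tau]$. It has probability $1-o(1)$.

\emph{Step 2: supports.}
Say that $V\subseteq\cR$ \emph{supports} $A^i_k$ if $H(A^i_k\mid B,V\bW)\leq\tau L$. On $\mathcal{E}$, it suffices to verify this with $3\tau$ in place of $\tau$. Two properties follow on $\mathcal{E}$.

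First, if $V$ and $V'$ support an answer $A$, so does $V''=V\cap V'$. Indeed, $V\bW$ and $V'\bW$ are independent given $V''\bW$, so their mutual information given $(B,V''\bW)$ is at most $I(B;\widehat{\bC}\bW)\leq\tau L$. Hence
\[
H(A\mid B,V''\bW)\leq H(A\mid B,V\bW)+H(A\mid B,V'\bW)+I(V\bW;V'\bW\mid B,V''\bW)\leq3\tau L.
\]
Second, if $V$ supports $A^i_j$, then $V+\row\bC_i$ supports every $A^i_k$. This follows from \eqref{eq:good}, because $B$ contains the answers of $\cT_0$, which never change.

The zero subspace supports $A^1_0$, and $A^{i+1}_{j_i}=A^i_{j_i}$. By induction, every $A^i_k$ has a least support $V^i_k$, and $V^i_k\subseteq\cR_i$. Put $V_0=0$ and $V_i=V^i_{j_i}$, so that $V_{i-1}=V^i_{j_{i-1}}$. Applying the second property in both directions gives
\begin{equation}\label{eq:supports}
V^i_k+\row\bC_i=V_{i-1}\oplus\row\bC_i\qquad\text{for all }k.
\end{equation}
In particular, $\dim V^i_k\geq\dim V_{i-1}$.

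\emph{Step 3: supports grow.}
Suppose that $\mathcal{E}$ holds and that $\dim V^i_k=\dim V_{i-1}=a<\kappa$ for all $k$. Let $\mathbf{V}$ be a basis matrix of $V_{i-1}$. By \eqref{eq:supports}, each $V^i_k$ is the row space of $\mathbf{V}+\bG_k\bC_i$ for some $\bG_k\in\F^{a\times P}$, with $\bG_{j_{i-1}}=\mathbf{0}$.

Take $Z=\mathbf{V}\bW$, $Y=\bC_i\bW$, and $A_k=A^i_k$, relabelled so that $j_{i-1}$ becomes $0$. These satisfy the conditions of Lemma~\ref{lem:rigid}. Condition (i) comes from \eqref{eq:event}, (ii) from the definition of a support, (iii) and (v) from \eqref{eq:good}, and (iv) from correctness. By Lemma~\ref{lem:necessary}, the list $(\bG_k)$ is not balanced. There are only finitely many lists with $a<\kappa$, and $\tau\to0$. So this situation cannot occur for large $M$.

Let $k_i$ be the first index $k$ that maximizes the least dimension of a support of $A^i_k$ inside $\cR_i$, taken as $\infty$ if there is none. This index is determined before $j_i$ is drawn. So the events $\{j_i=k_i\}$ are independent, each with probability $1/(K+1)$. On $\mathcal{E}$, the dimension of $V_i$ never decreases, and each of these events increases it unless it is already at least $\kappa$. Thus the event
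\[
\mathcal{F}=\mathcal{E}\cap\{\dim V^\ell_0\geq\kappa\}
\]
has probability at least $1-\eta-o(1)$.

\emph{Step 4: from supports to query entropy.}
Let $\cQ^{\rm out}$ be the query of server $0$ in $\omega_\ell$, and put $A=A^\ell_0$. By a fixed rule, choose a subspace $V^*\subseteq\F^M$ that minimizes
\[
H(B,A\mid V\bW)+\frac{L}{\sqrt M}\dim V.
\]
Then $V^*$ depends only on $(\cQ^{\rm in},\cQ^{\rm out})$. On $\mathcal{E}$, comparison with $V=0$ and \eqref{eq:good} give $\dim V^*\leq c\sqrt M$ for a constant $c$. Comparison with $V^*+\cR$ gives $I(B,A;\widehat{\bC}\bW\mid V^*\bW)\leq\ell PL/\sqrt M\leq\tau L$.

Put $V=V^*\cap\cR$. Since $V^*\bW$ and $\widehat{\bC}\bW$ are independent given $V\bW$, we have $I(B,A;\widehat{\bC}\bW\mid V\bW)\leq\tau L$. Hence, on $\mathcal{E}$,
\[
H(A\mid B,V\bW)\leq H(A\mid B,\widehat{\bC}\bW)+\tau L\leq2\tau L,
\]
so $V$ supports $A$. On $\mathcal{F}$, it follows that $\dim(V^*\cap\cR)\geq\kappa$.

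For a fixed $V^*$ of dimension at most $c\sqrt M$, the number of matrices $\widehat{\bC}$ with this property is at most
\[
q^{\kappa\ell P}\cdot q^{\kappa c\sqrt M}\cdot q^{(\ell P-\kappa)M}.
\]
To see this, choose $\kappa$ independent combinations of the rows, then their values in $V^*$, and then the remaining rows.

Now take entropies over the walk. Conditioning on the indicator of $\mathcal{F}$ gives
\[
H(\widehat{\bC}\mid\cQ^{\rm in},\cQ^{\rm out})\leq1+\ell PM-\Pr(\mathcal{F})\big(\kappa M-\kappa c\sqrt M-\kappa\ell P\big),
\]
whereas $H(\widehat{\bC}\mid\cQ^{\rm in})=\ell PM$. Since $\cQ^{\rm out}$ has the law of $\cQ_0$,
\[
H(\cQ_0)\geq I(\widehat{\bC};\cQ^{\rm out}\mid\cQ^{\rm in})\geq(1-\eta-o(1))\kappa M.
\]
As $\eta>0$ was arbitrary, the theorem follows.\hfill$\square$

\end{document}
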